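# The Price of an Unknown Graph Kernel in Generalized Graph Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) with the product of a graph kernel and a time kernel can reconstruct a generalized graph signal on a vertex that is never sampled. Under the matching Gaussian prior with a Lipschitz time kernel, its mean-squared error (MSE) is known to approach a limit at a polynomial rate. In this paper, we determine the best possible rate when the graph kernel must be learned. We fix a graph and an identifiable affine family of graph kernels whose interpolation weights are not all equal. The time kernel is known, continuous and has unit diagonal. With $M$ noisy, adaptively placed samples, the minimax excess MSE at the worst time has order $d_M/M$ if the graph kernel is known and $d_M/M+1/d_M$ if it is not. Here $d_M$ is the largest effective dimension of $M$ time instances. Hence no such time kernel permits a rate faster than $M^{-1/2}$. For the Gaussian time kernel on an interval, the excess is $(\Gamma+o(1))\log\log M/\log M$ with an explicit constant $\Gamma$, and tuned KRR with uniform sampling attains it. Finally, for low-pass graph kernels, we characterize the vertices at which the limit cannot be reached at all.

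**Index Terms.** Generalized graph signal processing, kernel ridge regression, signal reconstruction, minimax lower bound.

## I. Introduction

In a sensor network, each vertex carries a function of time, and different vertices may be sampled at different instances. Generalized graph signal processing (GGSP) models such data [2]. Jian, Tay and Eldar [1] extended kernel reconstruction on graphs [3] to this setting, using the product of a graph kernel $K_G$ and a time kernel $k_{\mathcal T}$. Their method is called KRR-GGSP.

The statistical analysis in [1] concerns a vertex $v_0$ without samples, while each other vertex receives $M_0$ uniform samples. For a Lipschitz time kernel on a $D$-dimensional domain, [1, Theorem 3] bounds the MSE, with high probability, by a graph-dependent term plus $O(M_0^{-1/(3D+1)})$. The estimator in this theorem uses the true $K_G$. In the Bayesian model, the eigenvalues of $K_G$ form the graph power spectral density (PSD). Avoiding knowledge of the PSD is one of the motivations of [1], and its experiments tune $K_G$ from data. We ask how far the rate can be improved, or whether it even survives, once $K_G$ is unknown.

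Several lines of work are related. With a known kernel, the papers [4], [5] study the decay of the posterior variance, and [6], [7] study multi-task learning curves. The paper [8] examines when joint kriging of outputs with different designs is worthwhile. The work [9] gives a rank condition for recovering a graph PSD from a subset of vertices, together with a Cramér–Rao bound for repeated snapshots. Our data come from one realization on a bounded time domain. For scalar fields in this regime, covariance parameters are learned slowly. The paper [10] derives rates for noisy Matérn fields under eigenvalue assumptions, and [11] derives minimax rates for the Gaussian kernel. The slow growth of information is therefore not new. In scalar kriging, however, a wrong covariance often causes no asymptotic loss [12]. To the best of our knowledge, the minimax reconstruction error at an unsampled vertex with unknown $K_G$ has not been determined.

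To illustrate the answer, take a path graph, a low-pass graph kernel and a time interval. With the Gaussian time kernel used in the experiments of [1], the excess MSE has order $\log M/(M\log\log M)$ if $K_G$ is known. If $K_G$ is unknown, it has order $\log\log M/\log M$. With the rougher Laplacian time kernel, it has order $M^{-1/2}$ in both cases. A smooth signal is easy to interpolate in time, but it contains few independent graph signals from which to learn $K_G$.

Our main contributions, under the assumptions of Section II, are the following:

1. We determine the minimax excess MSE up to constants for every time kernel, over all adaptive sampling schemes. The rate with unknown $K_G$ is a function of the rate with known $K_G$, and is never faster than $M^{-1/2}$.
2. Under the sampling scheme of [1] and a regularity condition on the Mercer eigenvalues, we find the exact asymptotic cost of learning $K_G$.
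3. For the Gaussian time kernel on a cube, we find the sharp constant and show that no adaptive scheme improves it.
4. For low-pass graph kernels, we compute this constant from the graph spectrum and characterize the vertices where learning fails.

We use several classical ideas. The trace formula for the error of a plug-in predictor comes from mixed models [13], [14], and scoring for linear covariance models comes from [15]. Our sharp lower bound uses the van Trees method [16] with a data-dependent target. Our designs use the determinant maximization of optimal design theory [17]. The known-kernel rate is an application of that theory and serves as a benchmark.

The rest of this paper is organized as follows. Section II formulates the problem. Section III gives the minimax rates, and Section IV gives exact asymptotics. Section V studies the role of the graph. We conclude in Section VI. The longer proofs are in the appendices.

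*Notations.* We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $c$ depends only on the family of graph kernels, $v_0$ and the noise variance. For positive semi-definite operators, these symbols refer to the Loewner order $\preceq$. The Hilbert–Schmidt norm is $\|\cdot\|_F$, the Euclidean norm is $|\cdot|$, and $hh^*$ is the rank-one operator defined by a vector $h$.

## II. Problem Formulation

Consider a connected undirected graph $G$ with vertex set $\mathcal V$ of size $N\ge2$. Its shift operator $A_G$ is symmetric, with nonzero off-diagonal entries exactly on the edges. Fix $v_0\in\mathcal V$, and let $\mathcal V_*=\mathcal V\setminus\{v_0\}$ and $q=N-1$.

**Assumption 1.** The time domain $\mathcal T$ is a compact metric space. The kernel $k_{\mathcal T}$ is continuous and positive semi-definite, with $k_{\mathcal T}(t,t)=1$ for all $t$.

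The graph kernel $K_\theta$ is an affine function of $\theta\in\Theta$, where $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. We require $K_\theta\succ0$ on $\Theta$. The signal $f$ is a centered Gaussian process with
$$\operatorname{cov}(f(u,s),f(v,t))=K_\theta(u,v)\,k_{\mathcal T}(s,t).$$
Let $C_\theta$ be the block of $K_\theta$ on $\mathcal V_*\times\mathcal V_*$, and let $k_\theta$ be its block on $\mathcal V_*\times\{v_0\}$. Their partial derivatives are denoted by $C_j$ and $k_j$. Define
$$w_\theta=C_\theta^{-1}k_\theta,\qquad l_\theta=K_\theta(v_0,v_0)-k_\theta^\top w_\theta .$$
The quantity $l_\theta$ is the leading term in [1, Theorem 3] when the neighborhood there is all of $\mathcal V_*$.

**Assumption 2.** i) The matrices $C_1,\dots,C_p$ are linearly independent. ii) The vector $w_\theta$ is not constant on $\Theta$.

**Example 1.** Let $L$ be the graph Laplacian, with largest eigenvalue $\lambda_N$, and let $0<b<1$. The batch experiments of [1] use
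$$K_\theta=(1-\theta)(I-L/\lambda_N)^2+\theta I,$$
which we consider for $\theta\in[b,1]$. This family satisfies Assumption 2 for every $G$ and $v_0$. Indeed, $\partial_\theta K_\theta$ is positive semi-definite with only constant null vectors, so $C_1\succ0$. Moreover, $w_1=0$. If $w_\theta=0$ for some $\theta<1$, the coordinate vector $e_0$ of $v_0$ would be an eigenvector of $L$, contradicting connectedness.

We observe at most $M$ values
$$y_m=f(v_m,t_m)+\epsilon_m,\qquad (v_m,t_m)\in\mathcal V_*\times\mathcal T,$$
with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. A *sampling scheme* chooses each point as a measurable function of the earlier observations and an independent random seed. Repeated points are allowed. Both $k_{\mathcal T}$ and $\sigma$ are known.

Let $f_*(t)=(f(v,t))_{v\in\mathcal V_*}$. The process $f(v_0,\cdot)-w_\theta^\top f_*$ has variance $l_\theta$ and is independent of $f_*$. Hence the excess MSE of an estimator $\hat f$ is
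$$e(\hat f;\theta,t):=\mathbb E_\theta(\hat f(t)-f(v_0,t))^2-l_\theta=\mathbb E_\theta(\hat f(t)-w_\theta^\top f_*(t))^2 .$$
We compare
$$\mathcal R_M^{\rm known}=\sup_{\theta}\,\inf\,\sup_t e(\hat f;\theta,t),\qquad \mathcal R_M^{\rm blind}=\inf\,\sup_{\theta}\,\sup_t e(\hat f;\theta,t),$$
where each infimum is over all sampling schemes and estimators.

## III. Minimax Excess MSE in GGSP

In this section, we describe a tuned version of KRR-GGSP and determine the order of both risks.

### A. Tuned KRR-GGSP

For a fixed sampling set, let $\hat f_\theta(t)=\mathbb E_\theta[f(v_0,t)\mid y]$. This is KRR-GGSP with graph kernel $K_\theta$ and penalty weight $\sigma^2$. Let $p_\theta$ be the density of $y$ and $\mathcal I_\theta$ its Fisher information matrix.

Fix a compact convex set $\Theta'$ that contains a $\rho$-neighborhood of $\Theta$, for some $\rho>0$, and on which $K_\theta\succ0$. Let $\Pi$ be the Euclidean projection onto $\Theta'$. Starting from any fixed $\vartheta_0\in\Theta$, take two scoring steps:
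$$F(\vartheta)=\vartheta+\mathcal I_\vartheta^{-1}\nabla\log p_\vartheta(y),\qquad \hat\theta=\Pi F(\Pi F(\vartheta_0)).\tag{1}$$
If the information is singular, set $\hat\theta=\vartheta_0$. We call $\hat f_{\hat\theta}$ *tuned KRR-GGSP*.

### B. The Two Minimax Rates

Define the largest effective dimension of $M$ time instances by
$$d_M=\max_{t_1,\dots,t_M}\operatorname{tr}\big[K_{\mathcal T}(K_{\mathcal T}+\sigma^2I)^{-1}\big],\qquad K_{\mathcal T}=(k_{\mathcal T}(t_i,t_j))_{i,j\le M}.$$
It satisfies $(1+\sigma^2)^{-1}\le d_M\le M$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $M\ge2q$,*
$$\mathcal R_M^{\rm known}\asymp\frac{d_M}{M},\qquad \mathcal R_M^{\rm blind}\asymp\frac{d_M}{M}+\frac1{d_M}.$$
*The constants do not depend on $\mathcal T$, $k_{\mathcal T}$ or $M$. The upper bounds are attained on a fixed sampling set by KRR-GGSP and tuned KRR-GGSP, respectively. Moreover, for every scheme, every estimator and every single $t\in\mathcal T$,*
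$$\sup_\theta e(\hat f;\theta,t)\gtrsim 1/d_M.\tag{2}$$

*Proof.* See Appendix C. ∎

Eliminating $d_M$ gives a relation that does not mention the time kernel:
$$\mathcal R_M^{\rm blind}\asymp \mathcal R_M^{\rm known}+\frac1{M\,\mathcal R_M^{\rm known}}\gtrsim M^{-1/2}.\tag{3}$$
Thus any improvement of the known-kernel rate beyond $M^{-1/2}$, uniformly in time, forces a reciprocal deterioration of the blind rate.

**Example 2.** Consider the Matérn kernel of smoothness $\nu$ on $[0,1]^D$. Constants here also depend on this kernel. For a regular grid of $m$ points, the noise-free interpolation variance is $O(m^{-2\nu/D})$ uniformly in $t$, and the least eigenvalue of the Gram matrix is at least a constant times $m^{-2\nu/D}$ [18].

The first fact gives $d_M\lesssim m+Mm^{-2\nu/D}$, by (7) below. For $m\asymp M^{D/(2\nu+D)}$, repeating each grid point $\lfloor M/m\rfloor$ times and using the second fact gives $d_M\gtrsim m$. Therefore
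$$\mathcal R_M^{\rm known}\asymp M^{-2\nu/(2\nu+D)},\qquad \mathcal R_M^{\rm blind}\asymp M^{-\min(2\nu,D)/(2\nu+D)}.$$
The bound (3) is attained at $\nu=D/2$, which for $D=1$ is the Laplacian kernel. For $\nu>3D^2/2$, the kernel is Lipschitz, but (2) shows that no blind estimator achieves the rate of [1, Theorem 3] uniformly over $\Theta$.

## IV. Exact Asymptotics under Uniform Exclusive Sampling

We now turn to the *uniform exclusive sampling* of [1]. Let $\tau$ be a probability measure with full support on $\mathcal T$. Each vertex of $\mathcal V_*$ independently receives $M_0$ i.i.d. times from $\tau$. Denote the resulting sampling set by $\mathcal S$.

The cost of not knowing $\theta$ is the minimax regret
$$\operatorname{Reg}(\mathcal S,t)=\inf_{\hat f}\sup_\theta\mathbb E_\theta\big[(\hat f(t)-\hat f_\theta(t))^2\mid\mathcal S\big].$$
The expectation equals the conditional MSE of $\hat f$ minus that of $\hat f_\theta$.

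Let $\gamma_1\ge\gamma_2\ge\cdots$ be the Mercer eigenvalues of $k_{\mathcal T}$ with respect to $\tau$, and let $\eta=M_0/\sigma^2$. Define
$$\mathcal D_r=\sum_i\Big(\frac{\eta\gamma_i}{1+\eta\gamma_i}\Big)^r,\qquad R_i=\eta\gamma_i(I+\eta\gamma_iC_\theta)^{-1},$$
$$(\bar{\mathcal I}_\theta)_{jk}=\tfrac12\sum_i\operatorname{tr}(R_iC_jR_iC_k),\qquad (\bar J_\theta)_{jk}=(\partial_jw_\theta)^\top C_\theta\,\partial_kw_\theta .$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, infinitely many $\gamma_i$ are positive, and $\mathcal D_1=O(\mathcal D_2)$ as $M_0\to\infty$. Then, uniformly in $t$,*
$$\operatorname{Reg}(\mathcal S,t)=(1+o_P(1))\max_\theta\operatorname{tr}(\bar{\mathcal I}_\theta^{-1}\bar J_\theta),$$
*and the maximum has order $1/\mathcal D_2$. Tuned KRR-GGSP attains this value.*

*Proof.* See Appendix D. ∎

The eigenvalue condition holds, for instance, if $\gamma_i\asymp i^{-a}$ with $a>1$. No bound on the eigenfunctions is needed.

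For the Gaussian kernel, we can say more. Put
$$(\mathcal I^\infty_\theta)_{jk}=\tfrac12\operatorname{tr}(C_\theta^{-1}C_jC_\theta^{-1}C_k),\qquad \Gamma_\theta=\operatorname{tr}\big((\mathcal I_\theta^\infty)^{-1}\bar J_\theta\big),\qquad\Gamma=\max_\theta\Gamma_\theta .$$
Assumption 2 gives $0<\Gamma<\infty$.

**Theorem 3.** *Suppose Assumption 2 holds, $\mathcal T=[0,1]^D$ and $k_{\mathcal T}(s,t)=\exp(-|s-t|^2/\gamma)$ with fixed $\gamma>0$. Let*
$$\Lambda_M=\frac1{D!}\Big(\frac{\log M}{\log\log M}\Big)^D .$$

*i) For every $t_0$, every sampling scheme and every estimator, $\sup_\theta e(\hat f;\theta,t_0)\ge(\Gamma-o(1))/\Lambda_M$. The $o(1)$ term does not depend on these choices.*

*ii) Under uniform exclusive sampling with Lebesgue measure and $M_0=\lfloor M/q\rfloor$, the conditional excess MSE of tuned KRR-GGSP, maximized over $\theta$ and $t$, is $(\Gamma+o_P(1))/\Lambda_M$.*

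*Consequently, $\mathcal R_M^{\rm blind}\sim\Gamma/\Lambda_M$, whereas $\mathcal R_M^{\rm known}$ has order $\Lambda_M/M$.*

*Proof.* See Appendix E. ∎

The constant $\Gamma$ depends on neither the bandwidth nor the noise variance. Part i) rules out every polynomial rate, even for the one-parameter family of Example 1.

## V. The Role of the Graph

In this section, we consider all low-pass graph kernels with spectrum in $[b,1]$, where $0<b<1$. Let $E_1,\dots,E_p$ be the projections onto the distinct eigenspaces of $A_G$, in order of increasing frequency, and let $m_j=\operatorname{rank}E_j$. The *low-pass family* is
$$K_\theta=\sum_j\theta_jE_j,\qquad 1\ge\theta_1\ge\dots\ge\theta_p\ge b.$$
It satisfies Assumption 2 ii). Indeed, it contains $I$, for which $w=0$, and $w\equiv0$ would make $e_0$ an eigenvector of $A_G$.

**Theorem 4.** *Consider the low-pass family under Assumption 1.*

*i) Assumption 2 i) fails if and only if $e_0$ lies in the sum of two one-dimensional eigenspaces of $A_G$. In that case, $\mathcal R_M^{\rm blind}\gtrsim1$ for all $M$ and all time kernels.*

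*ii) For the Laplacian of an unweighted graph, this failure occurs if and only if $v_0$ is adjacent to every other vertex and the complement of $G-v_0$ is connected.*

*iii) If Assumption 2 i) holds, let $\pi_j=l_\theta\,e_0^\top E_je_0/\theta_j$. Then $\pi$ is a probability vector, and*
$$\Gamma_\theta=2l_\theta\operatorname{tr}\Big[\big(\operatorname{diag}(m_j-2\pi_j)+\pi\pi^\top\big)^{-1}\big(\operatorname{diag}(\pi)-\pi\pi^\top\big)\Big].\tag{4}$$

*Proof.* i) Failure means that some nonzero $B=\sum_ja_jE_j$ vanishes on $\mathcal V_*\times\mathcal V_*$, that is, $B=e_0h^\top+he_0^\top$. The vector $h$ is not parallel to $e_0$, since $B$ commutes with $A_G$ and $e_0$ is not an eigenvector of $A_G$. Thus $B$ has rank two, with one positive and one negative eigenvalue, and its range contains $e_0$. This gives the two eigenspaces.

Conversely, suppose $e_0=\alpha\phi+\beta\phi'$, where $\phi,\phi'$ are unit eigenvectors for two simple eigenvalues. Then $B=\alpha^2\phi\phi^\top-\beta^2\phi'\phi'^\top$ has the required form, with $h=(\alpha\phi-\beta\phi')/2$.

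Moving an interior point of $\Theta$ along $(a_j)$ leaves $C_\theta$ fixed and changes $k_\theta$. We obtain two parameters under which $f_*$ and the data have the same joint law, but with weights $w\ne w'$. One of the two excess risks is at least $\frac14(w-w')^\top C_\theta(w-w')$.

ii) Since $e_0$ is not orthogonal to $\mathbf 1$, one of the two eigenvalues is zero. Hence $Le_0=\lambda(e_0-\mathbf 1/N)$ for some $\lambda>0$. This holds exactly when $v_0$ is adjacent to all other vertices, and then $\lambda=N$. The multiplicity of the eigenvalue $N$ is one less than the number of components of the complement of $G$, in which $v_0$ is isolated.

iii) We omit the subscript $\theta$. Let $S$ restrict vectors to $\mathcal V_*$, and put
$$O=C^{-1/2}SK^{1/2},\qquad u=\sqrt l\,K^{-1/2}e_0.$$
Since $1/l=e_0^\top K^{-1}e_0$, we have $|u|=1$, $O^\top O=I-uu^\top$ and $u^\top E_ju=\pi_j$.

Consider the direction $\dot K=K^{1/2}HK^{1/2}$ with $H=\sum_j a_jE_j$. Then $C^{-1/2}\dot CC^{-1/2}=OHO^\top$. From $C\dot w=S\dot K(e_0-S^\top w)$ and $e_0-S^\top w=lK^{-1}e_0$, we also get $C^{1/2}\dot w=\sqrt l\,OHu$. In the coordinates $a$, the quadratic forms of $\mathcal I^\infty$ and $\bar J$ are therefore
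$$\tfrac12\Big[\sum_j(m_j-2\pi_j)a_j^2+(\pi^\top a)^2\Big]\quad\text{and}\quad l\Big[\sum_j\pi_ja_j^2-(\pi^\top a)^2\Big].$$
The trace defining $\Gamma_\theta$ is invariant under a change of coordinates, which proves (4). ∎

By part ii), the failure occurs only at vertices of the largest possible degree, such as the center of a star.

If all eigenvalues are simple and $\pi_{\max}=\max_j\pi_j<1/2$, the matrix inverted in (4) lies between $(1-2\pi_{\max})I$ and $I$. Hence
$$1-\pi_{\max}\le\frac{\Gamma_\theta}{2l_\theta}\le\frac1{1-2\pi_{\max}}.$$
For the Laplacian of a path, $\pi_{\max}\le2/(bN)$ and $\max_\theta l_\theta=1$. Thus $\Gamma\to2$ as $N\to\infty$, although the number of unknown parameters is $N$. Here the limit in $M$ is taken first.

## VI. Conclusion

In this paper, we determined the cost of learning the graph kernel when reconstructing an unsampled vertex. Under Assumptions 1 and 2, the blind risk is determined up to constants by the known-kernel risk through (3). Its best order is $M^{-1/2}$, and for the Gaussian time kernel it is logarithmic with the sharp constant $\Gamma$. Tuned KRR-GGSP attains these limits, so they belong to the problem and not to the method.

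The lower bounds remain valid if $k_{\mathcal T}$ and $\sigma$ are also unknown, but the upper bounds use both. Our results concern a fixed graph and a target vertex with no samples of its own.

## Appendix A. Preliminaries: Operator Form

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_{\mathcal T}$, and let $\varphi(t)=k_{\mathcal T}(\cdot,t)$. We identify a $q\times q$ matrix $B$ with $B\otimes I$ on $\mathbb R^q\otimes\mathcal H$, and we replace $y$ by $y/\sigma$.

For a sampling set, let $Z:\mathbb R^q\otimes\mathcal H\to\mathbb R^M$ have rows $\sigma^{-1}e_{v_m}\otimes\varphi(t_m)$. Define
$$\Sigma_\theta=I+ZC_\theta Z^*,\qquad W=Z^*Z=\bigoplus_vW_v,\qquad u_\theta=Z^*\Sigma_\theta^{-1}y,$$
$$P_\theta=(C_\theta^{-1}+W)^{-1},\qquad R_\theta=Z^*\Sigma_\theta^{-1}Z=C_\theta^{-1}-C_\theta^{-1}P_\theta C_\theta^{-1}.$$
Uniformly on $\Theta'$, we have $P_\theta\asymp(I+W)^{-1}$ and $R_\theta\asymp W(I+W)^{-1}$.

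Extend $e_v\otimes\varphi(t)\mapsto f(v,t)$ to a linear Gaussian process $h\mapsto f[h]$. The posterior mean and variance of $f[h]$ are $\langle h,C_\theta u_\theta\rangle$ and $\langle h,P_\theta h\rangle$. The same formulas hold for an adaptive scheme, evaluated at the realized sampling set, because the selection rule cancels in Bayes' formula. It also cancels in likelihood ratios. In particular, $\hat f_\theta(t)=\langle k_\theta\otimes\varphi(t),u_\theta\rangle$, and
$$e(\hat f;\theta,t)=\mathbb E_\theta\langle w_\theta\otimes\varphi(t),P_\theta(w_\theta\otimes\varphi(t))\rangle+\mathbb E_\theta(\hat f(t)-\hat f_\theta(t))^2.\tag{5}$$

For a fixed sampling set,
$$a^\top\mathcal I_\theta a=\tfrac12\operatorname{tr}(R_\theta BR_\theta B),\qquad B=\sum_ja_jC_j.\tag{6}$$
The right-hand side is increasing in $R_\theta\succeq0$.

For a trace-class operator $V\succeq0$, write $d(V)=\operatorname{tr}[V(I+V)^{-1}]$, which is increasing in $V$. For $V$ acting on $\mathcal H$, write
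$$\varepsilon_V(t)=\langle\varphi(t),(I+V)^{-1}\varphi(t)\rangle,$$
which is decreasing and convex in $V$.

The pooled operator $W_\circ=\sigma^{-2}\sum_m\varphi(t_m)\varphi(t_m)^*$ satisfies $W\preceq I_q\otimes W_\circ$ and $d_M=\max d(W_\circ)$. Hence $\operatorname{tr}R_\theta\lesssim d_M$. For an orthogonal projection $Q$ on $\mathcal H$, splitting the trace along $Q$ gives
$$d_M\le\operatorname{rank}Q+M\sigma^{-2}\sup_t\|(I-Q)\varphi(t)\|^2.\tag{7}$$

Finally, $\varepsilon_{W_v}(t)$ is the posterior variance of a scalar process with kernel $k_{\mathcal T}$. Suppose $n$ samples on $v$ have features within distance $\delta$ of $\varphi(t)$. Comparison with their average gives
$$\varepsilon_{W_v}(t)\le\delta^2+\sigma^2/n.\tag{8}$$

## Appendix B. Plug-in Prediction in a Gaussian Model

**Proposition 1.** *Let $y\sim\mathcal N(0,\Sigma_\theta)$ and $\psi_\theta=z_\theta^\top\Sigma_\theta^{-1}y$, where $\Sigma_\theta$ and $z_\theta$ are affine in $\theta$. Suppose that for some $\kappa,\iota\ge1$ and all $\theta,\vartheta\in\Theta'$,*
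$$0\prec\Sigma_\vartheta\preceq\kappa\Sigma_\theta,\qquad z_\theta^\top\Sigma_\theta^{-1}z_\theta\le\kappa,\qquad \kappa^{-1}\iota I\preceq\mathcal I_\theta\preceq\kappa\iota I.$$
*Put $J_\theta=\mathbb E_\theta[\nabla\psi_\theta\nabla\psi_\theta^\top]$ and $\Phi(\theta)=\operatorname{tr}(\mathcal I_\theta^{-1}J_\theta)$. Then $\Phi=O(1/\iota)$ on $\Theta$, and:*

*i) The estimator (1) satisfies $\mathbb E_\theta(\psi_{\hat\theta}-\psi_\theta)^2=\Phi(\theta)+O(\iota^{-3/2})$ on $\Theta$.*

*ii) Every estimator $\hat\psi$, possibly randomized, satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\psi-\psi_\theta)^2\ge\max_\Theta\Phi-O(\iota^{-5/4}).$$

*All constants depend only on $\Theta$, $\Theta'$ and $\kappa$.*

*Proof.* Fix $\theta\in\Theta$. Let $\xi=\Sigma_\theta^{-1/2}y$, which is standard normal, and put
$$U_j=\Sigma_\theta^{-1/2}(\partial_j\Sigma)\Sigma_\theta^{-1/2},\qquad V_\vartheta=\Big(I+\sum_j(\vartheta_j-\theta_j)U_j\Big)^{-1},\qquad\beta_\vartheta=\Sigma_\theta^{-1/2}z_\vartheta .$$
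The hypotheses give
$$\|U_j\|\le1/\rho,\qquad \|U_j\|_F^2=O(\iota),\qquad \|V_\vartheta\|\le\kappa,\qquad |\beta_\vartheta|\le\kappa.$$
Also, $\beta_\vartheta$ is affine and $\partial_jV_\vartheta=-V_\vartheta U_jV_\vartheta$. We have
$$\psi_\vartheta=\beta_\vartheta^\top V_\vartheta\xi,\qquad (\mathcal I_\vartheta)_{jk}=\tfrac12\operatorname{tr}(V_\vartheta U_jV_\vartheta U_k).$$
It follows that the derivatives of each fixed order of $V_\vartheta\beta_\vartheta$ are $O(1)$, and those of $\mathcal I_\vartheta^{-1}$ are $O(1/\iota)$. Since $(J_\vartheta)_{jk}=\partial_j(V_\vartheta\beta_\vartheta)^\top V_\vartheta^{-1}\partial_k(V_\vartheta\beta_\vartheta)$, both $\Phi$ and its gradient are $O(1/\iota)$.

i) The score $s_\vartheta=\nabla\log p_\vartheta(y)$ has mean $\mathcal I_\vartheta(\theta-\vartheta)$ under $\theta$. Subtracting this mean gives
$$F(\vartheta)-\theta=\mathcal I_\vartheta^{-1}\Big(\tfrac12\xi^\top V_\vartheta U_jV_\vartheta\xi-\tfrac12\operatorname{tr}(V_\vartheta U_jV_\vartheta)\Big)_{j\le p}.$$
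Every derivative of this expression is a vector of centered Gaussian quadratic forms whose matrices have Frobenius norm $O(\iota^{-1/2})$. Its $L^r$ norm is therefore $O(\iota^{-1/2})$ for each fixed $r$.

For $r>p$, the Sobolev inequality on the convex body $\Theta'$ reads $\sup|g|^r\le c\int(|g|^r+|\nabla g|^r)$. Applying it to each derivative yields
$$\Big\|\sup_{\vartheta\in\Theta'}|\partial^\alpha(F(\vartheta)-\theta)|\Big\|_{L^r}=O(\iota^{-1/2}),\qquad\Big\|\sup_{\vartheta\in\Theta'}|\partial^\alpha\psi_\vartheta|\Big\|_{L^r}=O(1).$$

Thus $\tilde\theta=\Pi F(\vartheta_0)$ satisfies $\tilde\theta-\theta=O_{L^r}(\iota^{-1/2})$. By the mean value theorem and Hölder's inequality, $F(\tilde\theta)-F(\theta)=O_{L^r}(1/\iota)$. Since $|\Pi x-x|\le|x-\theta|^2/\rho$ for all $x$, we get
$$\hat\theta-\theta=\mathcal I_\theta^{-1}s_\theta+O_{L^r}(1/\iota).$$
Taylor's formula then gives
$$\psi_{\hat\theta}-\psi_\theta=X+O_{L^2}(1/\iota),\qquad X=\nabla\psi_\theta^\top\mathcal I_\theta^{-1}s_\theta .$$

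Write $\partial_j\psi_\theta=g_j^\top\xi$ and $A_j=\frac12\sum_k(\mathcal I_\theta^{-1})_{jk}U_k$. Then $X=\sum_j(g_j^\top\xi)(\xi^\top A_j\xi-\operatorname{tr}A_j)$, with $\|A_j\|=O(1/\iota)$ and $2\operatorname{tr}(A_jA_k)=(\mathcal I_\theta^{-1})_{jk}$. Wick's formula gives
$$\mathbb E_\theta X^2=\sum_{j,k}\Big[2g_j^\top g_k\operatorname{tr}(A_jA_k)+4g_j^\top(A_jA_k+A_kA_j)g_k\Big]=\Phi(\theta)+O(\iota^{-2}).\tag{9}$$
This proves i).

ii) Let $\delta=\iota^{-1/4}$. Shrink a fixed ball in $\Theta$ by the factor $\delta$ toward a maximizer of $\Phi$. On the resulting ball, choose a smooth, compactly supported prior density $\varpi$ with $\int|\nabla\varpi|^2/\varpi=O(\delta^{-2})$. Then
$$\bar\Phi:=\int\Phi\varpi\ge\max_\Theta\Phi-O(\delta/\iota).$$

Put $h=\mathcal I_\theta^{-1}\nabla\psi_\theta$. For each $y$, integration by parts in $\theta$ gives
$$\int(\hat\psi-\psi_\theta)\operatorname{div}_\theta(h\,p_\theta\varpi)\,d\theta=\int h^\top\nabla\psi_\theta\,p_\theta\varpi\,d\theta.$$
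We may assume that the Bayes risk is finite. Integrating over $y$ and any randomization, we obtain
$$\mathbb E\big[(\hat\psi-\psi_\theta)(X+\operatorname{div}_\theta h+h^\top\nabla\log\varpi)\big]=\bar\Phi .$$
By (9) and the derivative bounds, the second factor has $L^2$ norm at most $\bar\Phi^{1/2}+O(1/(\iota\delta))$. By the Cauchy–Schwarz inequality, the Bayes risk is at least $\bar\Phi-O(\iota^{-3/2}/\delta)$. Our choice of $\delta$ proves ii). ∎

For a fixed sampling set, we apply the proposition with $z_\theta=Z(k_\theta\otimes\varphi(t))$, so that $\psi_\theta=\hat f_\theta(t)$. The first two hypotheses hold with a constant depending only on the family, since $z_\theta^\top\Sigma_\theta^{-1}z_\theta\le K_\theta(v_0,v_0)$.

## Appendix C. Proof of Theorem 1

We first establish three lemmas.

**Lemma 1.** *For every trace-class $V\succeq0$ on $\mathcal H$, we have $d_M\le d(V)+M\sigma^{-2}\sup_t\varepsilon_V(t)$.*

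*Proof.* For any $M$ time instances,
$$d(W_\circ)\le d(W_\circ+V)\le\operatorname{tr}[(W_\circ+V)(I+V)^{-1}]=d(V)+\sigma^{-2}\sum_m\varepsilon_V(t_m).\qquad∎$$

**Lemma 2.** *For $M\ge2q$, there is a set of at most $M$ samples with $\max_v\sup_t\varepsilon_{W_v}(t)\lesssim d_M/M$ and $\mathcal I_\theta\asymp d_MI$ on $\Theta'$.*

*Proof.* Given an integer $m\ge1$ and a weight $s>0$, choose $t_1,\dots,t_m$ to maximize $\det(I+V)$, where $V=s\sum_j\varphi(t_j)\varphi(t_j)^*$. Let $V_{-j}$ omit the $j$th term, and put $x_j=s\,\varepsilon_{V_{-j}}(t_j)\le s$.

Replacing $t_j$ by $t$ cannot increase the determinant. Hence $s\,\varepsilon_V(t)\le s\,\varepsilon_{V_{-j}}(t)\le x_j$ for all $t$. The rank-one inversion formula gives $d(V)=\sum_jx_j/(1+x_j)$. With $x=\min_jx_j$, we conclude that
$$\sup_t\varepsilon_V(t)\le\frac xs,\qquad \frac{x}{1+x}\le\frac{d(V)}m,\qquad x\le s.\tag{10}$$

Let $n=\lfloor M/(2q)\rfloor\ge M/(4q)$. We use this construction twice.

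First take $m=n$ and $s=\sigma^{-2}$. By (10), the resulting operator $V_1$ satisfies $\sup_t\varepsilon_{V_1}(t)\le(1+\sigma^2)d_M/n$.

Next take $m=\lceil d_M/(4q)\rceil\le n$ and $s=r/\sigma^2$, where $r=\lfloor n/m\rfloor$. Then $m\asymp d_M$ and $mr\ge M/(8q)$. We claim that the resulting operator $V_2$ satisfies $d(V_2)\gtrsim d_M$. This is clear if $d(V_2)\ge m/2$. Otherwise (10) gives $x\le2d(V_2)/m$, and hence
$$\sup_t\varepsilon_{V_2}(t)\le16q\sigma^2d(V_2)/M.$$
Lemma 1 then gives $d_M\le(1+16q)d(V_2)$, proving the claim. Since $V_2$ has rank at most $m$,
$$\|V_2(I+V_2)^{-1}\|_F^2\ge d(V_2)^2/m\gtrsim d_M .$$

Sample every vertex of $\mathcal V_*$ once at each point of the first list and $r$ times at each point of the second. This uses at most $2qn\le M$ samples, and $W_v=V_1+V_2$. The bound on $\varepsilon_{W_v}$ follows.

Moreover, $R_\theta\gtrsim I_q\otimes V_2(I+V_2)^{-1}$. So (6) and Assumption 2 i) give $\mathcal I_\theta\gtrsim d_MI$. The reverse bound follows from $\|R_\theta\|\lesssim1$ and $\operatorname{tr}R_\theta\lesssim d_M$. ∎

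**Lemma 3.** *For every adaptive scheme and $\theta,\theta'\in\Theta$, the laws of the data satisfy*
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\lesssim|\theta-\theta'|^2d_M.$$
*The unit-diagonal condition is not needed.*

*Proof.* Let $B=C_{\theta'}-C_\theta$, and use the subscript $s\in[0,1]$ for the parameter $\theta+s(\theta'-\theta)$. Up to a term free of $s$, the log-likelihood is $\ell(s)=-\frac12\log\det\Sigma_s-\frac12y^\top\Sigma_s^{-1}y$. Differentiating gives
$$\ell'(0)=\tfrac12\big(\langle u_0,Bu_0\rangle-\operatorname{tr}(R_0B)\big),\qquad-\ell''(s)\le\langle Bu_s,R_sBu_s\rangle .$$
The resolvent identity gives $u_s=(I-sR_sB)u_0$. Therefore $-\ell''(s)\lesssim\|B\|^2\|u_0\|^2$.

The law of total variance for $f[h]$ reads
$$\langle h,C_\theta h\rangle=\mathbb E_\theta\langle h,C_\theta u_0\rangle^2+\mathbb E_\theta\langle h,(C_\theta-C_\theta R_0C_\theta)h\rangle .$$
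As this holds for every $h$, we have $\mathbb E_\theta[u_0u_0^*]=\mathbb E_\theta R_0$, even though the sampling set depends on the data. Thus $\mathbb E_\theta\ell'(0)=0$ and $\mathbb E_\theta\|u_0\|^2=\mathbb E_\theta\operatorname{tr}R_0\lesssim d_M$. Taylor's formula for $\mathbb E_\theta[\ell(0)-\ell(1)]$ completes the proof. ∎

*Proof of Theorem 1.* **Upper bounds.** On the sampling set of Lemma 2, the first term of (5) is $\lesssim d_M/M$. For $\hat f_\theta$, the second term vanishes. For $\hat f_{\hat\theta}$, it is $\lesssim1/d_M$ by Proposition 1 with $\iota=1+d_M$.

**The lower bound $d_M/M$.** Fix $\theta$ with $w_\theta\ne0$. Suppose a scheme and an estimator have $\sup_te(\hat f;\theta,t)\le\epsilon$, and let $V=\mathbb E_\theta W_\circ$. By (5), the inequality $W\preceq I_q\otimes W_\circ$ and convexity,
$$\epsilon\gtrsim\mathbb E_\theta\,\varepsilon_{W_\circ}(t)\ge\varepsilon_V(t)\qquad\text{for every }t .$$
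Consequently,
$$d(V)=\sigma^{-2}\,\mathbb E_\theta\sum_m\varepsilon_V(t_m)\lesssim M\epsilon.$$
Lemma 1 gives $d_M\lesssim M\epsilon$. This bounds $\mathcal R_M^{\rm known}$ from below, and hence also $\mathcal R_M^{\rm blind}$.

**The lower bound (2).** Fix $t$ and reveal $x=f_*(t)$ to the estimator. Write $f_*(s)=k_{\mathcal T}(s,t)x+g(s)$. The process $g$ is independent of $x$ and has a product kernel with time factor
$$k_{\mathcal T}(s,s')-k_{\mathcal T}(s,t)k_{\mathcal T}(t,s').$$
Its Gram matrices are no larger than those of $k_{\mathcal T}$, so its effective dimension is at most $d_M$. Given $x$, the original scheme is a scheme for sampling $g$. By the chain rule and Lemma 3, the joint laws $\mathbb Q_\theta$ of $x$ and the data satisfy
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_{\theta'})\lesssim|\theta-\theta'|^2(1+d_M).$$

By Assumption 2 ii), there are an interior point $\theta$ and a unit vector $a$ along which $w$ has nonzero derivative. Set $\theta'=\theta+\delta a$ with $\delta=c_0(1+d_M)^{-1/2}$. For a small constant $c_0$, we have $|w_{\theta'}-w_\theta|\gtrsim\delta$. By Pinsker's inequality, we may also ensure that the total variation distance is at most $1/4$.

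For some constant $c_1>0$, the event $A=\{|(w_{\theta'}-w_\theta)^\top x|\ge c_1\delta\}$ has $\mathbb Q_\theta$-probability at least $1/2$. Hence $\int_A\min(d\mathbb Q_\theta,d\mathbb Q_{\theta'})\ge1/4$. On $A$, the two squared losses sum to at least $c_1^2\delta^2/2$. It follows that
$$e(\hat f;\theta,t)+e(\hat f;\theta',t)\ge c_1^2\delta^2/8\gtrsim1/d_M.\qquad∎$$

## Appendix D. Proof of Theorem 2

We show that the matrices $\mathcal I_\theta$ and $J_\theta$ of Proposition 1 are close to $\bar{\mathcal I}_\theta$ and $\bar J_\theta$. All estimates are uniform in $\theta\in\Theta'$ and $t$.

**The information.** Let $T=\int\varphi(t)\varphi(t)^*d\tau$ and $\bar W=\mathbb EW=I_q\otimes\eta T$. Define $\bar P$ and $\bar R$ by replacing $W$ with $\bar W$. Then $\bar R=\bigoplus_iR_i$. By (6) and Assumption 2 i),
$$\bar{\mathcal I}_\theta\asymp\mathcal D_2I,\qquad \|\bar R\|_F^2\asymp\mathcal D_2\to\infty.$$

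Since $\tau$ has full support, $T$ is injective. Thus $\varepsilon_{\eta T}(t)$ decreases to zero, and the convergence is uniform by Dini's theorem. Put
$$\Delta=(I+\bar W)^{-1/2}(W-\bar W)(I+\bar W)^{-1/2}.$$
This is a sum of independent centered Hilbert–Schmidt operators. Using $\eta\int\varepsilon_{\eta T}\,d\tau=\mathcal D_1$, we get
$$\mathbb E\|\Delta\|_F^2\le qM_0\sigma^{-4}\int\varepsilon_{\eta T}^2\,d\tau\le q\sigma^{-2}\mathcal D_1\sup_t\varepsilon_{\eta T}(t)=o(\mathcal D_2).$$

Let $\Delta_\theta=\bar P^{1/2}(W-\bar W)\bar P^{1/2}$. Then $\|\Delta_\theta\|_F\lesssim\|\Delta\|_F$, $I+\Delta_\theta\succ0$ and $P=\bar P^{1/2}(I+\Delta_\theta)^{-1}\bar P^{1/2}$. With
$$Y=[(2I+\Delta_\theta)(I+\Delta_\theta)^{-1}]^{1/2}\bar P^{1/2},$$
we have
$$Y^*Y=P+\bar P\preceq2C_\theta,\qquad\bar P-P=Y^*\Delta_\theta(2I+\Delta_\theta)^{-1}Y .$$
Hence $\|R-\bar R\|_F\lesssim\|P-\bar P\|_F\lesssim\|\Delta\|_F=o_P(\mathcal D_2^{1/2})$. By (6), $\mathcal I_\theta=\bar{\mathcal I}_\theta+o_P(\mathcal D_2)$.

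**The derivative of the predictor.** Cover $\mathcal T$ by finitely many open balls on which $\varphi$ varies by at most $\delta$. Each has positive measure, so (8) gives $\max_v\sup_t\varepsilon_{W_v}(t)\to0$ in probability. Therefore $\|P(a\otimes\varphi(t))\|=o_P(1)$ uniformly for bounded $a$, and
$$R(a\otimes\varphi(t))=C_\theta^{-1}a\otimes\varphi(t)+o_P(1).$$
Differentiating $\hat f_\theta(t)$ gives $\partial_j\hat f_\theta(t)=\langle h_j,u_\theta\rangle$, where
$$h_j=k_j\otimes\varphi(t)-C_jR(k_\theta\otimes\varphi(t))=C_\theta\,\partial_jw_\theta\otimes\varphi(t)+o_P(1).$$
Given $\mathcal S$, the covariance of $u_\theta$ is $R$. Thus $(J_\theta)_{jk}=\langle h_j,Rh_k\rangle=(\bar J_\theta)_{jk}+o_P(1)$.

Assumption 2 ii) gives $\max_\Theta\operatorname{tr}\bar J_\theta>0$, so $\max_\Theta\operatorname{tr}(\bar{\mathcal I}_\theta^{-1}\bar J_\theta)\asymp1/\mathcal D_2$. With probability tending to one, Proposition 1 applies with $\iota=\mathcal D_2$ and a fixed $\kappa$. Its two parts prove the theorem. ∎

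## Appendix E. Proof of Theorem 3

Constants in this appendix may also depend on $D$ and $\gamma$. For any $t_0\in\mathcal T$, we have $k_{\mathcal T}(s,t)=\sum_\alpha g_\alpha(s)g_\alpha(t)$, where $\alpha$ ranges over multi-indices, $|\alpha|$ is the total degree, and
$$g_\alpha(s)=e^{-|s-t_0|^2/\gamma}\sqrt{(2/\gamma)^{|\alpha|}/\alpha!}\;(s-t_0)^\alpha .$$
There are $n_m=\binom{m-1+D}{D}$ indices with $|\alpha|<m$. The multinomial formula gives $\sum_{|\alpha|=j}g_\alpha(s)^2\le(2D/\gamma)^j/j!$. Hence, for some constant $c$,
$$\Big(\sum_{|\alpha|\ge m}\sup_s|g_\alpha(s)|\Big)^2\le\frac{c^m}{m!}.\tag{11}$$
Fix $0<\epsilon<1$ and let $m_\pm=\lceil(1\pm\epsilon)\log M/\log\log M\rceil$. Then
$$m_\pm!=M^{1\pm\epsilon+o(1)},\qquad c^{m_\pm}=M^{o(1)},\qquad n_{m_\pm}\sim(1\pm\epsilon)^D\Lambda_M .$$

**Part i).** Write $f_*=\sum_\alpha x_\alpha g_\alpha$, with independent $x_\alpha\sim\mathcal N(0,C_\theta)$. Note that $f_*(t_0)=x_0$. Reveal the coefficients with $|\alpha|<m_+$, and let $g$ be the remainder of the series. By (11),
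$$\mathbb E\sup_s|g(s)|^2\le M^{-1-\epsilon+o(1)}.$$

Compare the actual experiment with the one in which the same scheme samples $f_*-g$. Condition on the revealed coefficients, which are independent of $g$. Convexity and the chain rule bound the KL divergence between the two laws of the data by
$$\frac{M}{2\sigma^2}\,\mathbb E\sup_s|g(s)|^2\le M^{-\epsilon+o(1)} .$$

Clip the estimator to the interval with endpoints $\pm|x_0|\max_\theta|w_\theta|$. This cannot increase its error for the target $w_\theta^\top x_0$, and it makes the loss $O(|x_0|^2)$. By Pinsker's inequality, its risks in the two experiments differ by at most $M^{-\epsilon/2+o(1)}$.

In the second experiment, the data are generated from the revealed coefficients by a rule that does not involve $\theta$. The estimator is therefore a randomized estimator of $w_\theta^\top x_0$ from $n=n_{m_+}$ independent $\mathcal N(0,C_\theta)$ vectors. Apply Proposition 1 with $\Sigma_\theta=I_n\otimes C_\theta$ and $z_\theta=(k_\theta,0,\dots,0)$. Here $\mathcal I_\theta=n\mathcal I_\theta^\infty$ and $J_\theta=\bar J_\theta$. We obtain
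$$\sup_\theta e(\hat f;\theta,t_0)\ge\Gamma/n-O(n^{-5/4})-M^{-\epsilon/2+o(1)} .$$
Letting $M\to\infty$ and then $\epsilon\to0$ proves i).

**Part ii).** Use the expansion with $t_0=0$. By (11), $\sum_{i>n_m}\gamma_i\le c^m/m!$.

Conversely, $\gamma_{n_m}$ is at least the least eigenvalue of the $L^2$ Gram matrix of $(g_\alpha)_{|\alpha|<m}$. Expansion in Legendre polynomials shows that the coefficient vector of a polynomial of degree less than $m$ has norm at most $c^m$ times its $L^2([0,1]^D)$ norm. Since $\alpha!\le m!$, we get $\gamma_{n_m}\ge c^{-m}/m!$ after enlarging $c$.

Consequently, $\eta\gamma_i\to\infty$ uniformly for $i\le n_{m_-}$, while $\eta\sum_{i>n_{m_+}}\gamma_i\to0$. As $\epsilon$ is arbitrary,
$$\mathcal D_1\sim\mathcal D_2\sim\Lambda_M,\qquad\bar{\mathcal I}_\theta/\Lambda_M\to\mathcal I_\theta^\infty\quad\text{uniformly in }\theta .$$
By Theorem 2, the worst-case regret of tuned KRR-GGSP is $(\Gamma+o_P(1))/\Lambda_M$.

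It remains to bound the first term of (5). Divide the cube into $\lceil M_0^{1/(2D)}\rceil^D$ equal cells. By Chernoff's bound, with probability tending to one, every cell contains at least a constant times $M_0^{1/2}$ samples on every vertex of $\mathcal V_*$. Then (8) bounds that term by $O(M_0^{-1/D}+M_0^{-1/2})=o(1/\Lambda_M)$, uniformly in $\theta$ and $t$. This proves ii).

Choosing a suitable realization of $\mathcal S$ and using i) gives $\mathcal R_M^{\rm blind}\sim\Gamma/\Lambda_M$. The preceding bound also shows that $\mathcal R_M^{\rm known}=o(1/\Lambda_M)$. Theorem 1 then forces $d_M\asymp\Lambda_M$, and hence $\mathcal R_M^{\rm known}\asymp\Lambda_M/M$. ∎
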